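# A Logarithmic Barrier for Density Deconvolution with Symmetric Self-Decomposable Errors of Unknown Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Horrace and Parmeter seek polynomial rates for deconvolution with unknown noise variance by replacing normal noise with Laplace noise. We determine what any symmetric self-decomposable replacement can achieve. We use their target class, in which the modulus of the characteristic function lies between $C_1|\tau|^{-\delta}$ and $C_2|\tau|^{-\delta}$ beyond a large enough frequency, with $\delta>1$ and $C_1<C_2$. The noise scale lies in a known compact interval. For every such noise law we find the minimax rates for the scale and the target density. Neither squared-error risk is ever of smaller order than $(\ln n)^{-2}$. The model is identified exactly when the noise characteristic function decays faster than every power, which excludes Laplace noise. For the log-scale, the best asymptotic risk over all these laws is $\{\ln(C_2/C_1)/(2\ln n)\}^2$, and normal noise attains it. Outside the self-decomposable family, we construct noise of the same smoothness order as the Laplace for which the known-variance polynomial rate is attainable.

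**JEL No.:** C13, C14

**Keywords:** Identification, Minimax Lower Bound, Laplace Distribution, Self-Decomposability

## 1 Introduction

In deconvolution one observes $\varepsilon=u+v$ and estimates the density of the target $u$ in the presence of independent noise $v$. When the noise law is known, rough noise is preferable. Fan (1991) obtains polynomial rates for ordinary-smooth noise, such as the Laplace, and logarithmic rates for super-smooth noise, such as the normal.

When the noise variance is unknown, a restriction on the target is needed. Meister (2006) treats normal noise and assumes that the target characteristic function satisfies

$$C_1|\tau|^{-\delta}\le |h_u(\tau)|\le C_2|\tau|^{-\delta},\qquad |\tau|\ge T. \tag{1}$$

Horrace and Parmeter (2011) carry his method to stochastic frontiers, again with logarithmic rates. Cai, Horrace and Parmeter (2020), hereafter CHP, keep (1), switch to Laplace noise, and state polynomial rates for $\delta\ne2$. We ask how much a change of noise law can gain under (1).

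Laplace noise itself gains nothing. If $Z_1,Z_2,Z_3$ are independent with characteristic function $(1+\tau^2)^{-1}$, then

$$(Z_1+Z_2)+Z_3/\sqrt2=(Z_1+Z_3/\sqrt2)+Z_2 .$$

Both bracketed targets satisfy (1) with $\delta=4$, $T=1$, $C_1=1/4$ and $C_2=2$. The first has the density used in CHP's simulations. No estimator is consistent under both decompositions, so CHP's Theorem 1 cannot hold as stated.

One might still hope for an intermediate noise law, smooth enough to be identified and rough enough to give fast rates. We rule this out among symmetric *self-decomposable* laws. Self-decomposable laws are the limits of normalized partial sums of independent, individually negligible shocks (Sato, 1999, Section 15). They include the normal, Laplace, logistic, Student $t$ and stable laws. We give one formula for the minimax rate that covers every symmetric member. The squared-error risk is always at least of order $(\ln n)^{-2}$, and for the scale no member improves on the normal even in the constant. We then show by construction that self-decomposability cannot be dropped.

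The closest earlier results concern super-smooth noise. Meister (2006) obtains nearly optimal rates under (1) for normal noise with variance in a known interval. Matias (2002) studies unknown normal variance, and Butucea and Matias (2005) derive minimax rates for noise with exponentially decaying characteristic function under a lower bound on $|h_u|$. Kim and Sen (2026) obtain the optimal rate $\ln\ln n/\ln n$ for the largest normal component of a distribution. Our results require no particular form of decay and cover the whole range from Laplace to normal noise. Luo and Gao (2024) find a similar disadvantage of Laplace noise in the different problem of robust confidence intervals.

Several tools are borrowed. Moving part of the noise into the target is the standard lower-bound device in the deconvolution papers above. Random signs and quadratic statistics come from nonparametric testing (Ingster and Suslina, 2003; Butucea, 2007). To keep random signs compatible with (1), we alternate real and imaginary frequency windows, as in minimum-shift keying and Wilson bases (Daubechies, Jaffard and Journé, 1991).

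Section 2 sets out the model and estimators, and Section 3 gives the minimax results. Section 4 treats semi-uniform convergence and noise that is not self-decomposable. Section 5 evaluates the rates for particular laws, and Section 6 concludes. Proofs follow the references.

## 2 The Self-Decomposable Convolution Problem

The error component model is

$$y_j=x_j'\beta+\varepsilon_j,\qquad \varepsilon_j=u_j+bW_j,\qquad j=1,\dots,n. \tag{2}$$

We take $\beta$ as known, so the $\varepsilon_j$ are observed. Our lower bounds therefore also hold when $\beta$ must be estimated. The upper bounds are for observed $\varepsilon_j$.

**Assumption 1.** *The triples $(x_j,u_j,W_j)$ are i.i.d. with mutually independent components. The scale $b$ lies in a known interval $B=[\underline b,\bar b]$, where $0<\underline b<\bar b<\infty$.*

**Assumption 2.** *The law of $W$ is known, symmetric, nondegenerate and self-decomposable. The last property means that its characteristic function $\phi$ factors as $\phi(\tau)=\phi(s\tau)\phi_s(\tau)$ for every $s\in(0,1)$, with $\phi_s$ a characteristic function.*

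**Assumption 3.** *The target density belongs to the class $\mathcal F_u$ of densities satisfying (1), where $\delta>1$, $0<C_1<C_2$, $T>0$ and $T^{-2}<C_1^{-2/\delta}-C_2^{-2/\delta}$.*

Some condition on $T$ is necessary, since the class is empty for small $T$. Ours holds for CHP's simulation constants whenever $C_2>1$. As in their theorems, the support of $u$ is unrestricted. We write $L=\ln(C_2/C_1)$.

By Sato (1999, Corollary 15.11), a symmetric law is self-decomposable exactly when $\phi=e^{-\Lambda}$ with

$$\Lambda(\tau)=\frac{\sigma^2\tau^2}{2}+\int_0^\infty(1-\cos\tau x)\frac{\kappa(x)}{x}\,dx, \tag{3}$$

where $\kappa\ge0$ is nonincreasing and $\int_0^\infty\min(1,x^2)\kappa(x)x^{-1}dx<\infty$. Take $\kappa$ right-continuous, write $\kappa(x)=\mu((x,\infty))$, and define

$$D(\tau)=\sigma^2\tau^2+\int\min(1,\tau^2x^2)\,\mu(dx)=\sigma^2\tau^2+2\int_0^1y\,\kappa(y/\tau)\,dy. \tag{4}$$

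Lemma 1 shows that $D(\tau)$ has the order of $\ln\{\phi(\tau)/\phi(2\tau)\}$. It can be read as the smoothness order of the noise near frequency $\tau$.

Let $k_n$ be the positive solution of $n\phi(k)^2=k^{2\delta-1/2}$, and set

$$D_n=D(k_n),\qquad r_n=\frac1{D_n^2}\int_1^{k_n}D(\tau)^2\tau^{-2\delta}\,d\tau. \tag{5}$$

The variance truncation devices of Meister and CHP use one frequency. We use several frequency bands, because the decay of $\phi$ may be irregular. Define

$$Q(s)=\int_1^2\phi(sy)^2dy,\qquad \hat A(\tau)=\binom n2^{-1}\sum_{j<j'}\int_1^2(\tau y)^{2\delta}\cos\{\tau y(\varepsilon_j-\varepsilon_{j'})\}\,dy.$$

With $N=\lceil D_n\rceil$ and $\tau_l=2^{-l/N}k_n/(4\bar b)$, let

$$\hat b=\min\big\{s\in B:\ \hat A(\tau_l)\ge\tfrac12C_1^2Q(s\tau_l)\text{ for }l=0,\dots,N\big\}, \tag{6}$$

with $\hat b=\bar b$ if the set is empty. Let $\hat h_\varepsilon(\tau)=n^{-1}\sum_je^{i\tau\varepsilon_j}$, and let $\Pi$ be projection onto the complex unit disc. The density estimator is

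$$\hat f_u(z)=\frac1{2\pi}\int_{-w_n}^{w_n}e^{-i\tau z}\,\Pi\Big(\frac{\hat h_\varepsilon(\tau)}{\phi(\hat b\tau)}\Big)d\tau,\qquad w_n=\frac{\min(k_n,D_n^2)}{2\bar b}. \tag{7}$$

Of the smoothness parameters, these estimators use only $C_1$ and $\delta$.

## 3 Asymptotic Theory

Taking infima over all estimators, define

$$R_n^b=\inf_{\tilde b}\sup_{f\in\mathcal F_u,\,b\in B}E_{f,b}\{\ln(\tilde b/b)\}^2,\qquad R_n^f=\inf_{\tilde f}\sup_{f\in\mathcal F_u,\,b\in B}E_{f,b}\|\tilde f-f\|_{L_2}^2 .$$

Positive constants $c,C$ may change between occurrences. They, and the constants in $\asymp$, may depend on $\phi$, $B$ and $\mathcal F_u$. Three lemmas lead to the main results.

**Lemma 1.** *Under Assumption 2, the following hold for $\tau>0$.*

*(i) $D$ is positive and nondecreasing, and $D(\tau)/\tau^2$ is nonincreasing.*

*(ii) $\Lambda$ is strictly increasing, and $0\le\tau\Lambda'(\tau)\le2\min\{D(\tau),\Lambda(\tau)\}$.*

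*(iii) For an absolute constant $c_0>0$, $\ c_0D(\tau)\le\Lambda(2\tau)-\Lambda(\tau)\le3D(\tau)$. In particular, $D(\tau)\le4\Lambda(\tau)/c_0$.*

For scales $b'<b$, put $\Delta(\tau)=\Lambda(b\tau)-\Lambda(b'\tau)$. By self-decomposability, $e^{-\Delta}$ is a characteristic function. Moving this factor from the noise to the target leaves the law of the data unchanged, but may violate (1) at high frequencies. The next lemma repairs the violation in a way that is hard to detect.

**Lemma 2.** *Let Assumptions 1–3 hold and fix $L'\in(0,L)$. There are positive constants $\eta_0,J_0,c,C$ such that the following hold for all $b'<b$ in $B$ with $\ln(b/b')\le\eta_0$.*

*(i) If $\Delta\le L'$ everywhere, there are distinct $f_0,f_1\in\mathcal F_u$ such that $(f_0,b)$ and $(f_1,b')$ give the same law of $\varepsilon$.*

*(ii) If $J\ge J_0$ is an integer and $\Delta\le L'$ on $[0,J+1]$, there are families $\{f_{0,\xi}\}$ and $\{f_{1,\xi}\}$ in $\mathcal F_u$, indexed by sign sequences, with*

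$$\inf_{\xi,\xi'}\|f_{0,\xi}-f_{1,\xi'}\|_{L_2}^2\ge c\int_1^J\Delta(\tau)^2\tau^{-2\delta}d\tau. \tag{8}$$

*Let $P_0$ and $P_1$ be the sample laws under $(f_{0,\xi},b)$ and $(f_{1,\xi},b')$, averaged over independent fair signs. Their total variation distance satisfies*

$$\mathrm{TV}(P_0,P_1)\le CnJ^{1/2-2\delta}S,\qquad S=\sup_{\tau\ge J}D(\tau)^4\phi(b'\tau)^2. \tag{9}$$

**Lemma 3.** *Under Assumptions 1–3, for large $n$ and uniformly over $\mathcal F_u\times B$, the estimator (6) satisfies $0\le\ln(b/\hat b)\le C/D_n$ with probability at least $1-Ce^{-cD_n}$.*

The two bounds meet at frequency $k_n$.

**Theorem 1.** *Under Assumptions 1–3, as $n\to\infty$,*

$$R_n^b\asymp D_n^{-2},\qquad R_n^f\asymp r_n,$$

*and (6) and (7) attain these rates. Both risks are at least $c(\ln n)^{-2}$. The pair $(f,b)$ is identified on $\mathcal F_u\times B$ if and only if $\tau^p\phi(\tau)\to0$ as $\tau\to\infty$ for every $p>0$. In that case both risks tend to zero.*

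To interpret the result, note that (1) determines $\ln|h_u|$ only within a band of width $L$. A relative change $\eta$ in the scale moves $\ln\phi(b\tau)$ by an amount of order $\eta D(\tau)$ on average near $\tau$. The change can be detected only if it leaves the band before the sample stops being informative. Rough noise makes more frequencies informative, but its characteristic function responds less to a change of scale.

For the scale, the barrier has a sharp constant.

**Theorem 2.** *Under Assumptions 1–3,*

$$\liminf_{n\to\infty}(\ln n)^2R_n^b\ge L^2/4 .$$

*If also $\tau\Lambda'(\tau)/\Lambda(\tau)\to\alpha>0$ as $\tau\to\infty$, then $\alpha\le2$ and*

$$\lim_{n\to\infty}(\ln n)^2R_n^b=L^2/\alpha^2 .$$

*Normal noise has $\alpha=2$ and attains the lower bound.*

## 4 Some Extensions

### 4.1 Semi-Uniform Convergence

CHP state their rates *semi-uniformly*, fixing the noise scale and taking the supremum over targets only. A minimax lower bound does not by itself exclude faster rates in this weaker sense. The next result does.

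**Theorem 3.** *Under Assumptions 1–3, for every sequence of estimators $\tilde f_n$ and Lebesgue-almost every $b\in B$,*

$$\limsup_{n\to\infty}\ r_n^{-1}\sup_{f\in\mathcal F_u}E_{f,b}\|\tilde f_n-f\|_{L_2}^2>0 .$$

### 4.2 Noise That Is Not Self-Decomposable

Polynomial rates are possible if $\phi$ has sharp drops that are too large to fit inside the band (1).

**Theorem 4.** *Let Assumptions 1 and 3 hold. There are two symmetric noise densities, depending on $\mathcal F_u$, whose characteristic functions are positive, decrease on $[0,\infty)$ and satisfy $\phi(\tau)\asymp(1+\tau^2)^{-1}$, with the following properties.*

*(i) The first has finite variance and $R_n^f\le C(n/\ln^2n)^{-1/(2\delta+4)}$.*

*(ii) The second has infinite variance and $R_n^f\le Cn^{-(2\delta-1)/(2\delta+4)}$.*

The rate in (ii) is the usual one for Laplace noise of known variance, and is faster than both rates stated by CHP. These two laws have the same Fourier decay as the Laplace, up to constants. Hence Fan's smoothness order determines neither identification nor the rate when the scale is unknown.

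## 5 Applications to Particular Noise Laws

If $D(\tau)\asymp\tau^\alpha$ for large $\tau$, with $\alpha>0$, then $k_n\asymp(\ln n)^{1/\alpha}$ and $r_n$ has order

$$r_n(\alpha)=\begin{cases}(\ln n)^{-(2\delta-1)/\alpha},&\delta<\alpha+\frac12,\\ (\ln n)^{-2}\ln\ln n,&\delta=\alpha+\frac12,\\ (\ln n)^{-2},&\delta>\alpha+\frac12.\end{cases}$$

Table 1 follows from (4), Lemma 1(iii) and Theorems 1–2. The $Z_m$ are independent standard Laplace variables. The logistic law is an infinite convolution of Laplace laws, and Student laws are self-decomposable by Halgreen (1979). For both, $\Lambda'$ has a positive finite limit.

**Table 1: Minimax Risks with Unknown Scale**

| Noise | Order of $D(\tau)$ | $R_n^b$ | Order of $R_n^f$ |
|---|---|---|---|
| Laplace, symmetrized gamma | $1$ | $\asymp1$ | $1$ |
| $\sum_{m\ge1}2^{-m}Z_m$ | $\ln\tau$ | $\asymp(\ln n)^{-1}$ | $(\ln n)^{-1}$ |
| $\sigma=0$, $\kappa(x)=\{\ln^+(1/x)\}^\gamma$, $\gamma>0$ | $(\ln\tau)^\gamma$ | $\asymp(\ln n)^{-2\gamma/(1+\gamma)}$ | $(\ln n)^{-2\gamma/(1+\gamma)}$ |
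| Logistic, Student $t$ | $\tau$ | $\sim L^2/(\ln n)^2$ | $r_n(1)$ |
| Symmetric $\alpha$-stable | $\tau^\alpha$ | $\sim L^2/(\alpha\ln n)^2$ | $r_n(\alpha)$ |
| Normal | $\tau^2$ | $\sim L^2/(2\ln n)^2$ | $r_n(2)$ |

Stable noise with $\alpha\le1/2$ attains the density barrier $(\ln n)^{-2}$ for every $\delta>1$.

## 6 Conclusion

Under Assumptions 1 and 3, no symmetric self-decomposable noise law of unknown scale permits a polynomial rate, either uniformly or semi-uniformly on a set of scales of positive measure. The ordinary-smooth members of this family leave the model unidentified, while the normal gives the smallest asymptotic risk for the log-scale. Polynomial rates require a different kind of noise or more information about the target. The sign restriction on inefficiency in frontier models is one source of such information, and our lower bounds do not address it.

## A General Appendix

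Write $\check g(x)=(2\pi)^{-1}\int e^{-i\tau x}g(\tau)d\tau$. Every target satisfies $|h_u(\tau)|\le C(1+|\tau|)^{-\delta}$, so the target densities are continuous and uniformly bounded. We take $n$ large enough that $k_n\ge2$, whence $D_n\ge D(1)>0$. We often use $D(s\tau)\asymp D(\tau)$ for fixed $s>0$, which follows from Lemma 1(i).

**Change of scale.** Since $\Delta(\tau)=\int_{b'}^bz\tau\Lambda'(z\tau)\,dz/z$, Fubini's theorem gives

$$\int_s^{2s}\Delta(\tau)\frac{d\tau}\tau=\int_{b'}^b\{\Lambda(2zs)-\Lambda(zs)\}\frac{dz}z. \tag{10}$$

Under Assumption 2, Lemma 1 then yields

$$\Delta(\tau)\le2\ln(b/b')D(\bar b\tau),\qquad \int_s^{2s}\Delta(\tau)\frac{d\tau}\tau\ge c\ln(b/b')D(s). \tag{11}$$

**Two families.** Suppose two families of parameter values are at distance at least $d$. The squared distances from any estimate to the two families sum to at least $d^2/2$. Integrate this against the minimum of the mixture laws $P_0$ and $P_1$. The maximal squared-error risks over the two families then sum to at least

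$$\tfrac12d^2\{1-\mathrm{TV}(P_0,P_1)\}. \tag{12}$$

**Plug-in risk.** Let $\phi$ be any positive, even characteristic function that is nonincreasing on $[0,\infty)$. Use (7) with a cutoff $w$ and any scale estimator satisfying $\hat b\le b$ on an event $\Omega$. With $\hat\Delta(\tau)=\Lambda(b\tau)-\Lambda(\hat b\tau)$,

$$\frac{\hat h_\varepsilon}{\phi(\hat b\tau)}-h_u=\frac{\hat h_\varepsilon-h_\varepsilon}{\phi(\hat b\tau)}-(1-e^{-\hat\Delta})h_u .$$

The projection $\Pi$ cannot increase this error, and it bounds the error by 2. Parseval's identity and $E|\hat h_\varepsilon-h_\varepsilon|^2\le1/n$ give

$$E\|\hat f_u-f\|_{L_2}^2\le C\Big\{w^{1-2\delta}+\frac w{n\phi(\bar bw)^2}+wP(\Omega^c)+E\,1_\Omega\int_0^w\frac{\min(1,\hat\Delta)^2}{(1+\tau)^{2\delta}}d\tau\Big\}. \tag{13}$$

## B Proof of Lemma 1

Part (i) follows from (4) and nondegeneracy. Let $I(z)=\int_0^z(1-\cos y)\,dy/y$, which is strictly increasing. By (3) and Fubini's theorem,

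$$\Lambda(\tau)=\tfrac12\sigma^2\tau^2+\int I(\tau x)\,\mu(dx),\qquad \tau\Lambda'(\tau)=\sigma^2\tau^2+\int(1-\cos\tau x)\,\mu(dx).$$

Part (ii) follows from $1-\cos z\le2\min(1,z^2)$ and $1-\cos z\le2I(z)$. To check the latter, note that $2I(z)-1+\cos z$ vanishes at zero and has derivative

$$\frac4z\sin\frac z2\Big(\sin\frac z2-\frac z2\cos\frac z2\Big)\ge0\quad\text{on }(0,\pi].$$

For $z\ge\pi$ we then have $2I(z)\ge2I(\pi)\ge2$.

The ratio $\{I(2z)-I(z)\}/\min(1,z^2)$ is continuous and positive, with limits $3/4$ at zero and $\ln2$ at infinity. This proves the lower bound in (iii). For the upper bound, integrate $\Lambda'(s)\le2D(\tau)s/\tau^2$ over $[\tau,2\tau]$. Finally, $\Lambda(\tau)\ge c_0D(\tau/2)\ge c_0D(\tau)/4$. ∎

## C Proof of Lemma 2

**Step 1: a base target.** By Assumption 3, we can choose $a^2$ slightly above $C_2^{-2/\delta}$ so that

$$C_1e^{L'}<a^{-\delta}<C_2,\qquad (a^2+T^{-2})^{-\delta/2}>C_1.$$

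Let $q(x)=(2/\pi)(1+x^2)^{-2}$, a density with characteristic function $(1+|\tau|)e^{-|\tau|}$. Put

$$h(\tau)=(1-\lambda)(1+a^2\tau^2)^{-\delta/2}+\lambda(1+|\tau|)e^{-|\tau|}.$$

This is the characteristic function of a mixture of a symmetrized gamma density and $q$, so $\check h\ge\lambda q$. Fix $\lambda>0$ so small that, on $[T,\infty)$, the function $\tau^\delta h(\tau)$ has infimum above $C_1$, supremum below $C_2$, and limit above $C_1e^{L'}$.

By (11), $\Delta$ is uniformly small on any fixed bounded interval when $\eta_0$ is small. We can therefore fix $\eta_0$ so that

$$C_1\le\tau^\delta h(\tau)e^{-\Delta(\tau)}\le\tau^\delta h(\tau)\le C_2\quad\text{whenever }\tau\ge T\text{ and }\Delta(\tau)\le L'. \tag{14}$$

The characteristic functions $h$ and $he^{-\Delta}$ prove part (i).

**Step 2: signs that preserve the modulus.** Choose a smooth even function $\omega$, nonincreasing on $[0,\infty)$, equal to 1 near zero and to 0 outside $(-1,1)$, with

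$$\omega(y)^2+\omega(y-1)^2=1,\qquad 0\le y\le1.$$

For example, take $\omega(y)=\cos\{\pi\nu(|y|)/2\}$, where $\nu$ is a smooth nondecreasing step that vanishes on $(-\infty,1/4]$ and satisfies $\nu(y)+\nu(1-y)=1$. For $\tau\ge0$ and integers $m>J$, define

$$\ell_0(\tau)=h(\tau)\,\omega((\tau-J)_+),\qquad \ell_1=e^{-\Delta}\ell_0,\qquad \psi_m(\tau)=i^{m-J}h(\tau)\,\omega(\tau-m).$$

Extend these to $\tau<0$ by conjugate symmetry. For signs $\xi_m=\pm1$, put

$$h_{s,\xi}=\ell_s+\sum_{m>J}\xi_m\psi_m,\qquad f_{s,\xi}=\check h_{s,\xi},\qquad s=0,1.$$

On each interval $[m,m+1]$ with $m\ge J$, at most two terms are nonzero. One is real and the other is purely imaginary. Hence $|h_{0,\xi}|=h$ everywhere. Also $he^{-\Delta}\le|h_{1,\xi}|\le h$ on $[0,J+1]$, and $|h_{1,\xi}|=h$ beyond $J+1$. By (14), all these functions satisfy (1).

On $[1,J]$ we have $h_{0,\xi}-h_{1,\xi'}=h(1-e^{-\Delta})\ge c\tau^{-\delta}\Delta$. Parseval's identity gives (8).

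**Step 3: positivity.** The function $h$ and its first four derivatives are $O(\tau^{-\delta})$ on $[1,\infty)$. Integration by parts gives $|\check g|\le C(\|g\|_{L_1}+\|g^{(4)}\|_{L_1})q$. Applied to $\psi_m$ and $h-\ell_0$, this yields

$$|\check\psi_m|\le Cm^{-\delta}q,\qquad |\check h-\check\ell_0|\le CJ^{1-\delta}q.$$

Next, let $\rho$ be any law with a real characteristic function that is at least $\phi(\bar b\tau)$. The truncation inequality gives

$$\rho(|x|>2/t)\le t^{-1}\int_{-t}^t\{1-\phi(\bar b\tau)\}d\tau\le\tfrac12$$

for a fixed small $t$. Since $q(x-y)\ge cq(x)$ for $|y|\le2/t$,

$$q*\rho\ge cq,\quad\text{uniformly over such }\rho. \tag{15}$$

For large $J$ we have $\check\ell_0\ge\lambda q/2$. Applying (15) to the law with characteristic function $e^{-\Delta}$ gives $\check\ell_1\ge cq$. Since $\sum_{m>J}|\check\psi_m|\le CJ^{1-\delta}q$, every $f_{s,\xi}$ is nonnegative once $J\ge J_0$. It is integrable, with integral $h_{s,\xi}(0)=1$. Thus $f_{s,\xi}\in\mathcal F_u$.

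**Step 4: removing large noise jumps.** Put $b_0=b$ and $b_1=b'$. The pairs $(\check\ell_0,b_0)$ and $(\check\ell_1,b_1)$ give the same sample law $P_*$. It suffices to bound $\mathrm{TV}(P_s,P_*)$ for each $s$.

Write $W=W^\circ+W^\bullet$ with independent summands, where $W^\circ$ has exponent $\Lambda_\circ$ given by (3) with the integral restricted to $(0,1)$. Adding independent noise cannot increase total variation. We may therefore replace $W$ by $W^\circ$ when comparing the mixture over $f_{s,\xi}$ with $\check\ell_s$.

The function $\phi_\circ=e^{-\Lambda_\circ}$ is smooth, and

$$\phi\le\phi_\circ\le C\phi,\qquad 0\le\tau\Lambda_\circ'(\tau)\le2D(\tau),\qquad |\Lambda_\circ''|\le\sigma^2+\int_0^1x\kappa(x)dx.$$

The middle bound is Lemma 1(ii) for the truncated $\kappa$. For $\tau\ge1$, it follows that $\phi_\circ(b_s\tau)$ and its first two derivatives are bounded in absolute value by $CD(\tau)^2\phi(b'\tau)$.

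Let $p$ and $g_m$ be the convolutions of $\check\ell_s$ and $\check\psi_m$ with the law of $b_sW^\circ$. Then $\int g_m=0$, and $p\ge cq$ by (15). Define

$$G_{ml}=\int\frac{g_mg_l}p\,dx,\qquad H_{ml}=\int g_mg_l(1+x^2)^2dx.$$

Every finite principal section satisfies $0\preceq G\preceq CH$, and hence $\operatorname{tr}G^2\le C^2\operatorname{tr}H^2$.

The Fourier transform of $(1+x^2)g_m$ is $(1-\partial_\tau^2)\{\psi_m(\tau)\phi_\circ(b_s\tau)\}$, which is supported on $m-1\le|\tau|\le m+1$. So $H$ is tridiagonal and $H_{mm}\le Cm^{-2\delta}S$. Using $H_{ml}^2\le H_{mm}H_{ll}$,

$$z:=n^2\sum_{m,l>J}G_{ml}^2\le Cn^2\sum_{m>J}H_{mm}^2\le Cn^2J^{1-4\delta}S^2. \tag{16}$$

Here $S<\infty$ by Lemma 1(iii).

**Step 5: the mixture distance.** For independent sign sequences $\xi,\xi'$, the chi-square divergence of the mixture from $p^{\otimes n}$ satisfies

$$1+\chi^2=E(1+\xi^\top G\xi')^n\le E\exp(n\xi^\top G\xi').$$

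The inequality uses $1+\xi^\top G\xi'\ge0$, which holds because this quantity is the integral of a product of two densities divided by $p$.

Consider first a finite section of $G$. Since $\cosh y\le e^{y^2/2}$, replacing $\xi$ and then $\xi'$ by standard normal vectors can only increase the last expectation. For $z<1$, it is therefore at most

$$\det(\mathrm{Id}-n^2G^2)^{-1/2}\le(1-z)^{-1/2}.$$

Because $|G_{ml}|\le CS(ml)^{-\delta}$ is summable, bounded convergence extends the bound $(1-z)^{-1/2}$ to the full sequences. If $z\le1/2$, then $\mathrm{TV}(P_s,P_*)\le\sqrt{\chi^2}\le C\sqrt z$. If $z>1/2$, the bound $C\sqrt z$ is trivial. Now (16) gives (9). ∎

## D Proof of Lemma 3

For $\tau\ge T$,

$$A(\tau):=E\hat A(\tau)=\int_1^2(\tau y)^{2\delta}|h_\varepsilon(\tau y)|^2dy\in[C_1^2Q(b\tau),\,C_2^2Q(b\tau)].$$

The kernel of the U-statistic is $U(\varepsilon_1-\varepsilon_2)$, where

$$U(x)=\frac1{2\tau}\int_{\tau\le|t|\le2\tau}|t|^{2\delta}e^{itx}dt.$$

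By Parseval's identity, $\|U\|_{L_2}^2\le C\tau^{4\delta-1}$ and $\|U*f_\varepsilon\|_{L_2}^2\le C\tau^{2\delta-1}A(\tau)$. The densities of $\varepsilon_1$ and $\varepsilon_1-\varepsilon_2$ are uniformly bounded. The variance formula for U-statistics therefore gives

$$\frac{\operatorname{Var}\hat A(\tau)}{A(\tau)^2}\le C\Big\{\frac{\tau^{2\delta-1}}{nA(\tau)}+\frac{\tau^{4\delta-1}}{n^2A(\tau)^2}\Big\}.$$

For $0\le l\le N$ we have $\tau_l\asymp k_n$ and $2b\tau_l\le k_n/2$. By Lemma 1 and the definition of $k_n$,

$$nQ(b\tau_l)\ge n\phi(k_n/2)^2\ge k_n^{2\delta-1/2}e^{c_0D_n/2}. \tag{17}$$

Each relative variance is thus at most $Ce^{-cD_n}$. Let $\Omega$ be the event that $1/2\le\hat A(\tau_l)/A(\tau_l)\le2$ for all $l\le N$. Chebyshev's inequality and a union bound give $P(\Omega^c)\le Ce^{-cD_n}$, after reducing $c$ to absorb the factor $N+1$.

On $\Omega$ the true $b$ is feasible in (6). Hence $\hat b\le b$ and $Q(\hat b\tau_l)\le MQ(b\tau_l)$, where $M=4C_2^2/C_1^2$.

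Suppose $\hat b\le2^{-m/N}b$ for an integer $1\le m\le N$. Since $Q$ decreases, $Q(b\tau_{l+m})\le MQ(b\tau_l)$ for $0\le l\le N$. Apply this at $l=0,m,\dots,(\lceil N/m\rceil-1)m$ to get

$$Q(b\tau_0/2)\le M^{2N/m}Q(b\tau_0).$$

On the other hand, Lemma 1 gives

$$Q(b\tau_0/2)\ge e^{2c_0D(b\tau_0/2)}Q(b\tau_0)\ge e^{cN}Q(b\tau_0).$$

So $m\le m_0$ for a fixed integer $m_0$. If $N>m_0$, it follows that $\ln(b/\hat b)\le(m_0+1)/N$. If $N\le m_0$, then $\ln(b/\hat b)\le m_0\ln(\bar b/\underline b)/N$ holds trivially. ∎

## E Proof of Theorem 1

Restricting the integral in (5) to $[1,2]$, and then to $[k_n/2,k_n]$, shows that

$$r_n\ge c\,(D_n^{-2}+k_n^{1-2\delta}). \tag{18}$$

Also $\Lambda(k_n)\le\frac12\ln n$, so Lemma 1(iii) gives $D_n\le C\ln n$. Both stated rates are therefore at least $c(\ln n)^{-2}$.

**Upper bounds.** Lemma 3 and compactness of $B$ give $E\{\ln(\hat b/b)\}^2\le CD_n^{-2}$.

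For the density, use (13) with the event from Lemma 3. The first term is at most $C(k_n^{1-2\delta}+D_n^{2-4\delta})$. By (17) and Lemma 3, the second and third are at most $CD_n^2e^{-cD_n}$. On the event, (11) gives $\hat\Delta(\tau)\le CD(\tau)/D_n$. Since $w_n\le Ck_n$, the last term is at most $C(D_n^{-2}+r_n+k_n^{1-2\delta})$. All four terms are $O(r_n)$ by (18).

**Lower bounds.** Apply Lemma 2 with $L'=L/2$ and $J=\lceil Kk_n\rceil$, where $K\ge\max(2,2/\underline b)$. For $\tau\ge J$ and $b'\in B$,

$$\phi(b'\tau)\le\phi(b'\tau/2)e^{-c_0D(b'\tau/2)}\le\phi(k_n)e^{-cD(\tau)},$$

with $c$ independent of $K$. Thus $S\le C\phi(k_n)^2$, and the bound in (9) is at most $CK^{1/2-2\delta}$. Fix $K$ so that this is at most $1/2$.

Take any $b'<b$ in $B$ with $\ln(b/b')=\eta/D_n$. There is a fixed $\eta_1>0$ such that, for $0<\eta\le\eta_1$, such pairs exist, $\ln(b/b')\le\eta_0$, and (11) gives $\Delta\le L'$ on $[0,J+1]$. Then (12) yields $R_n^b\ge\eta^2/(8D_n^2)$.

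For $s\ge1$, (11), the Cauchy–Schwarz inequality and Lemma 1(i) give

$$\int_s^{2s}\Delta^2\tau^{-2\delta}d\tau\ge\frac{c\eta^2s^{1-2\delta}D(s)^2}{D_n^2}\ge\frac{c\eta^2}{D_n^2}\int_s^{2s}D(\tau)^2\tau^{-2\delta}d\tau.$$

Sum over $s=1,2,4,\dots$ not exceeding $k_n$. Since $J\ge2k_n$, the separation in (8) is at least $c\eta^2r_n$.

For any estimator, write $M_n(b)=\sup_{f\in\mathcal F_u}E_{f,b}\|\tilde f_n-f\|_{L_2}^2$. By (12), for all large $n$,

$$M_n(b)+M_n(b')\ge c\eta^2r_n\quad\text{whenever }b,b'\in B,\ \ \ln(b/b')=\eta/D_n,\ \ 0<\eta\le\eta_1. \tag{19}$$

This proves $R_n^f\ge cr_n$.

**Identification.** By Lemma 1(i) and (iii), $\phi$ decays faster than every power exactly when $D$ is unbounded.

If $D$ is bounded, (11) shows that Lemma 2(i) applies to all sufficiently close scales, so the model is not identified.

Suppose $D$ is unbounded. If parameters with $b'<b$ gave the same law, (1) would force $\Delta\le L$ on $[T,\infty)$. This contradicts the second inequality in (11). So the scale is identified, and then so is the target, because $\phi>0$. Finally $D_n\to\infty$, and $r_n\to0$ by dominated convergence in (5). ∎

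## F Proof of Theorem 2

**Lower bound.** Let $\bar\alpha=\limsup_{\tau\to\infty}\tau\Lambda'(\tau)/\Lambda(\tau)$. By Lemma 1(ii), $\bar\alpha\le2$ and $\Lambda(\tau)/\tau^2$ is nonincreasing. Fix $\alpha'>\bar\alpha$, $\gamma'>\gamma>1/2$ and $L'\in(0,L)$. Set

$$b'=\underline b,\qquad b=b'e^{d_n},\qquad d_n=\frac{L'}{\alpha'\gamma'\ln n}.$$

Let $J$ be the smallest positive integer with $\Lambda(b'J)\ge\gamma\ln n$. Then $J\to\infty$ and

$$\Lambda(b(J+1))\le\Big\{\frac{b(J+1)}{b'(J-1)}\Big\}^2\gamma\ln n=(\gamma+o(1))\ln n.$$

Since $\tau\Lambda'(\tau)\le\alpha'\Lambda(\tau)+C$, we have $\Delta\le d_n(\alpha'\gamma+o(1))\ln n\le L'$ on $[0,J+1]$ for large $n$. So Lemma 2(ii) applies.

By Lemma 1, $D(\tau)\le C\Lambda(b'\tau)$. Therefore

$$S\le C\sup_{y\ge\gamma\ln n}y^4e^{-2y}=o(1/n),$$

and the total variation distance in (9) tends to zero. By (12), $R_n^b\ge(1-o(1))d_n^2/4$. Letting $L'\uparrow L$ and $\gamma',\gamma\downarrow1/2$ gives $\liminf(\ln n)^2R_n^b\ge(L/\alpha')^2$ for every $\alpha'>\bar\alpha$. This proves both lower bounds.

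**Upper bound.** Suppose $\tau\Lambda'(\tau)/\Lambda(\tau)\to\alpha>0$. Then $\Lambda(\tau)=\tau^{\alpha+o(1)}$, so $k_n=n^{o(1)}$ and $\Lambda(k_n)\sim\frac12\ln n$. Lemma 1(ii) gives $D_n\ge c\ln n$.

Compute $\hat b$ from half the sample. By Lemma 3, $0\le\ln(b/\hat b)\le C/\ln n$ except with probability $O(n^{-c})$. Fix $0<\gamma<1/2$ and define $\tau$ by $\Lambda(\hat b\tau)=\gamma\ln n$. On the preceding event, uniformly over $\mathcal F_u\times B$,

$$\Lambda(b\tau)=(\gamma+o(1))\ln n,\qquad |h_\varepsilon(\tau)|=n^{-\gamma+o(1)}.$$

Compute $\hat h_\varepsilon(\tau)$ from the other half. By Chebyshev's inequality, its relative error is at most $1/\ln n$ except with probability $O(n^{-c})$. Outside the two exceptional events, (1) shows that

$$Y=\ln\frac{\sqrt{C_1C_2}\,\tau^{-\delta}}{|\hat h_\varepsilon(\tau)|}\quad\text{satisfies}\quad|Y-\Lambda(b\tau)|\le L/2+o(1).$$

Choose $\tilde b\in B$ so that $\Lambda(\tilde b\tau)$ is the projection of $Y$ onto $[\Lambda(\underline b\tau),\Lambda(\bar b\tau)]$. Projection preserves the last bound, so

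$$(\alpha+o(1))\,|\ln(\tilde b/b)|=|\ln\Lambda(\tilde b\tau)-\ln\Lambda(b\tau)|\le\frac{L/2+o(1)}{\gamma\ln n}.$$

The exceptional events contribute $O(n^{-c})$ to the risk. Hence $\limsup(\ln n)^2R_n^b\le L^2/(2\alpha\gamma)^2$. Let $\gamma\uparrow1/2$. ∎

## G Proof of Theorem 3

For fixed $f$, the density $Ef(x-bW)$ of $\varepsilon$ is continuous in $b$. By Fatou's lemma the risk is lower semicontinuous in $b$, and so is its supremum $M_n(b)$. In particular, $M_n$ is measurable.

Suppose $M_n(b)/r_n\to0$ on a set of positive measure. By Egorov's theorem, the convergence is uniform on a subset $B'$ of positive measure. By Steinhaus's theorem, $\{\ln b-\ln b':b,b'\in B'\}$ contains an interval $(-\eta_2,\eta_2)$.

Fix $0<\eta<\min\{\eta_1,\eta_2D(1)\}$. For every large $n$ there are $b,b'\in B'$ with $\ln(b/b')=\eta/D_n$. Then (19) contradicts the uniform convergence. ∎

## H Proof of Theorem 4

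**The noise.** For (i), put $\gamma=0$ and $p=q$. For (ii), put $\gamma=2\delta-1$ and let $p$ be the stable density with characteristic function $\exp(-|\tau|^{1/\gamma})$. This density satisfies $p(x)\asymp(1+|x|)^{-1-1/\gamma}$. In both cases the characteristic function $h_p$ is positive, decreases on $[0,\infty)$, and decays faster than every power.

Choose $\theta\ge3$ with $\theta^2>4C_2/C_1$. With $\omega$ as in Appendix C, set

$$t_m=\theta^m,\qquad d_m=t_m^{-1-\gamma},\qquad V_m(\tau)=\omega\big(t_m^\gamma(|\tau|-t_m)_+\big),\qquad m\ge1.$$

Thus $V_m$ falls from 1 to 0 between $t_m$ and $t_m(1+d_m)$. Integrating by parts zero, one and four times gives

$$|\check V_m(x)|\le C\min\{t_m,\ |x|^{-1},\ t_m^{3\gamma}x^{-4}\}\le Ct_m\,p(x).$$

In case (ii), the last inequality for $|x|\ge1$ uses the geometric mean of the second and third bounds, with weight $1/(3\gamma)$ on the third. Define

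$$\phi=\Big(1-\lambda\sum_mt_m^{-2}\Big)h_p+\lambda\sum_mt_m^{-2}V_m.$$

Since $\sum_mt_m^{-1}<\infty$, we have $p/2\le\check\phi\le2p$ for small $\lambda>0$. Also $\phi(0)=1$. So $\check\phi$ is a symmetric density, with finite variance in case (i) and infinite variance in case (ii). The function $\phi$ is positive and decreasing on $[0,\infty)$, and

$$\phi(t_m)\sim\frac{\lambda t_m^{-2}}{1-\theta^{-2}},\qquad \frac{\phi(t_m)}{\phi(t_m(1+d_m))}\to\theta^2. \tag{20}$$

In particular, $\phi(\tau)\asymp(1+\tau^2)^{-1}$.

**The scale.** Let $t=t_m$ be the largest term not exceeding $(n/\ln^2n)^{1/(2\delta+4)}$, and let $d=d_m$. Form the grid of integer powers of $1+d$ in $[t/\bar b,\,4t/\underline b]$. Its size is polynomial in $n$, and $|h_\varepsilon|\ge cn^{-1/2}\ln n$ at every grid point. By Hoeffding's inequality, the event $\Omega$ that $1/2\le|\hat h_\varepsilon|/|h_\varepsilon|\le2$ throughout the grid has probability $1-O(n^{-2})$.

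Let $\hat b$ be the smallest $s\in B$ with $|\hat h_\varepsilon(\tau)|\ge\frac12C_1\tau^{-\delta}\phi(s\tau)$ throughout the grid, or $\bar b$ if there is none. On $\Omega$ we have $\hat b\le b$. Pick a grid point with $t(1+d)\le b\tau\le t(1+d)^2$. For large $n$, (20) gives, on $\Omega$,

$$\phi(\hat b\tau)\le4(C_2/C_1)\,\phi(b\tau)<\phi(t).$$

Hence $\hat b\tau>t$, and $0\le\ln(b/\hat b)\le2d$.

**The density.** Use (7) with this $\hat b$ and cutoff $w=n^{1/(2\delta+4)}$. The first three terms in (13) are $O(n^{-(2\delta-1)/(2\delta+4)})$.

Since $\phi(\tau)/\phi(2\tau)$ is bounded, (10) gives $\int_s^{2s}\hat\Delta\,d\tau/\tau\le Cd$ on $\Omega$ for all $s>0$. Use $\min(1,\hat\Delta)^2\le\hat\Delta$ and sum over dyadic intervals. The last term in (13) is then at most

$$Cd\sum_{l\in\mathbb Z}2^l(1+2^l)^{-2\delta}\le Cd.$$

Therefore

$$R_n^f\le C\big\{n^{-(2\delta-1)/(2\delta+4)}+(n/\ln^2n)^{-(1+\gamma)/(2\delta+4)}\big\}.$$

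Taking $\gamma=0$ gives (i), and taking $\gamma=2\delta-1$ gives (ii). ∎
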